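# The Round Complexity of the Newton Step for Network Cost Minimization on Planar Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In network cost minimization, each node owns a decision vector, and costs are attached to both nodes and links. Distributed Newton methods for this problem replace the inverse Hessian by a series whose length must grow polynomially with the condition number $\kappa$. We ask how many rounds of short messages the Newton step itself requires. For vectors of fixed dimension and a topology known in advance, we compute the step deterministically on every planar network with $n$ nodes and diameter $D$ in $\min\{D^2,\,D+n^{2/3}\}$ rounds, up to factors polylogarithmic in $n$, $\kappa$ and the inverse accuracy. In the worst case over such networks, this is optimal up to polylogarithmic factors among all randomized algorithms with messages of logarithmic length. The lower bound needs only quadratic costs, two-dimensional vectors, constant accuracy and $\kappa\le n^5$. It rests on a result for two agents: reducing the optimality gap of a sum of two quadratics on $\mathbb R^p$ by a factor of four requires $\Omega(p^2)$ bits deterministically, and $\Omega(p^2/\log p)$ bits with randomization, even when the condition numbers are polynomial in $p$.**

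***Index Terms*—Communication complexity, decentralized optimization, nested dissection, network cost minimization, Newton's method, planar networks.**

## I. Introduction

Newton's method is valued because ill-conditioning of the Hessian does little to slow its local convergence. In a network, however, the Newton step solves a linear system whose rows are scattered among the nodes. If the communication needed to solve it grows polynomially with the condition number, much of the advantage is lost.

One family of distributed methods truncates a series for the inverse Hessian. This was done for network flow in [1] and for consensus in [2]. Cao and Liu [3] extended the approach to vector variables with general link costs, noting that the exact inverse lacks the sparsity of the network. Their guarantee of a fixed accuracy requires a number of terms proportional to the condition number. Message passing on tree clusters [4] is a recent alternative, whose rate also depends on curvature and coupling.

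A second family treats Laplacian systems, which arise when the variables are scalars and the links penalize differences. For polynomially bounded weights, they can be solved to accuracy $\epsilon$ in $n^{o(1)}(D+\sqrt n)\log(1/\epsilon)$ rounds on any network [5], and in $n^{o(1)}D\log(1/\epsilon)$ rounds on planar networks [6]. One may hope for the same with general link costs. Kyng and Zhang [7] showed that some vector-valued extensions are as hard as arbitrary linear systems in sequential running time, but this gives no unconditional bound on communication.

The relevant communication question is already difficult for two agents. For convex minimization in dimension $p$, Tsitsiklis and Luo [8] proved a lower bound nearly linear in $p$ and an upper bound nearly quadratic in $p$. Quadratic lower bounds are known for exact algebraic computation [9], over finite fields [10], and for integer problems without a bound on conditioning [11], [12]; see also [13]. Other lower bounds restrict the operations that an algorithm may perform [14], [15]. To our knowledge, none gives a quadratic bound for arbitrary protocols that approximately solve polynomially conditioned real systems.

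Our contributions are as follows. For the network results, the dimension is fixed and the topology is known to the nodes.

1) On a network with $m$ links and treewidth $w$, the Newton step can be computed in $\tilde O(D+m^{2/3}+w^{4/3})$ rounds. On planar networks, $\tilde O(\min\{D^2,D+n^{2/3}\})$ rounds suffice (Theorem 1).
2) Two agents holding random rotations $U,V$ in odd dimension $N$ need $\Omega(N^2)$ bits to find, with high probability, a vector fixed by $VU$ up to inverse-polynomial error (Theorem 2). Hence the exponent of the dimension in the problem of [8] is two at inverse-polynomial accuracy (Corollary 1).
3) For dimension at least two and $\kappa=n^5$, the planar bound is optimal in the worst case, up to polylogarithmic factors (Theorems 3 and 4). Neither the $D+\sqrt n$ bound nor the planar $D$ bound for Laplacians extends to general link costs.

The algorithm builds on parallel nested dissection [16] and Räcke's hierarchy [17]. Its new feature is a rule for dividing the dense computations between groups of nodes and one leader. The lower bound uses a new averaging argument for a coefficient of a characteristic polynomial. We transfer it to networks by the simulation technique of [18].

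Section II gives the model and the algorithm. Section III states the results, Section IV compares them with other methods, and Section V concludes. All proofs are in the Appendix.

*Notations:* We write $\|x\|_H^2=x^{\mathsf T}Hx$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|X\|_{L^q}=(\mathbb E|X|^q)^{1/q}$. The matrix of $j\times j$ minors of $A$ is $\Lambda^jA$. Thus $\Lambda^j(AB)=\Lambda^jA\,\Lambda^jB$, and $e_j(A):=\operatorname{tr}\Lambda^jA$ is the coefficient of $t^j$ in $\det(I+tA)$. A tilde on $O$ or $\Theta$ hides powers of $\log(n\kappa/\epsilon)$.

## II. Problem Formulation and Algorithm Development

### A. Problem Formulation

Let $G$ be a connected simple graph with $n\ge2$ nodes, $m$ links, diameter $D$ and treewidth $w$. Node $i$ has a variable $x_i\in\mathbb R^p$, where $p$ is fixed. As in [3], the network cost is

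$$F(x)=\sum_i f_i(x_i)+\sum_{\{i,j\}\text{ a link}}g_{ij}(x_i,x_j).\tag{1}$$

At a given iterate, let $H=\nabla^2F$ and $h=\nabla F$. The Newton step is $d=-H^{-1}h$. Node $i$ knows its own costs, including those of its links, together with $h_i$ and block row $i$ of $H$. It must output a vector $\hat d_i$. For $0<\epsilon\le1/2$, the output is *$\epsilon$-accurate* if

$$\|\hat d-d\|_H\le\epsilon\|d\|_H.\tag{2}$$

When $F$ is quadratic, (2) says exactly that the step $\hat d$ multiplies the optimality gap by at most $\epsilon^2$.

*Assumption 1:* The data are scaled so that $\kappa^{-1}I\preceq H\preceq I$ and $1/2\le\|h\|\le1$, for a known $\kappa\ge2$.

*Assumption 2:* In each synchronous round, each link carries $B\ge1$ bits in each direction. All nodes know $G$, and local computation is unrestricted.

Randomized algorithms may share coins, and must satisfy (2) with probability at least $2/3$ on every input. Messages are measurable functions of what the sender knows. A *word* is a fixed-point number with $\tilde O(1)$ bits.

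### B. Algorithm Development

We use two known facts. For a vertex set $C$, let $\delta(C)$ be the set of edges with exactly one endpoint in $C$.

*Fact 1 ([19]):* One can split each node $i$ into a connected set $V_i$ of vertices, keeping one edge between $V_i$ and $V_j$ for each link $\{i,j\}$, so that the resulting graph $G'$ has maximum degree at most $3$, at most $3m$ edges, and treewidth at most $w+1$.

*Fact 2 ([17]):* There is a rooted tree of vertex sets of $G'$, called clusters, with height $O(\log n)$. Its root is the whole vertex set, its leaves are singletons, and children partition their parent. Suppose a multicommodity demand places at most $|\delta(C)|$ units across each cluster $C$. Then it can be routed fractionally in $G'$ with edge congestion $O(\log^3n)$.

Node $i$ simulates $V_i$. Each edge of $G'$ serves as a processor, hosted at one fixed endpoint. We may assume that each nonleaf cluster $C$ has at least two children, and we set

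$$K_C=\bigcup_{c\text{ child of }C}\delta(c),\qquad k_C=|K_C|.$$

Note that $\delta(C)\subseteq K_C$. Each edge belongs to $O(\log n)$ of the sets $K_C$ and $\delta(C)$.

*Lemma 1:* There is a flow of congestion $\Gamma=O(\log^4n)$ in which, simultaneously for all nonleaf $C$, every $e\in K_C$ sends $1/k_C$ units to every $e'\in K_C$. Moreover, $k_C=O(w\Gamma)$.

Fix this flow, and call a path *long* if it has more than $m^{2/3}$ edges. An edge $e$ is *far* if, for some $C$, more than one third of the unit that it sends to $K_C$ uses long paths. All other edges are *near*. The sum of flow times length is at most $3m\Gamma$, so

$$\#\{\text{far edges}\}\le9\Gamma m^{1/3}.\tag{3}$$

If at least half of $K_C$ is near, those near edges form the *team* that computes for $C$. Otherwise a fixed leader node computes for $C$. Likewise, data passing between a cluster $c$ and its parent are spread evenly over the near edges of $\delta(c)$ if these make up at least half of $\delta(c)$. Otherwise the data pass through the leader.

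Next we describe the computation. One vertex of $V_i$ owns $H_{ii}$ and $h_i$. One endpoint of the edge representing $\{i,j\}$ owns $H_{ij}$ and $H_{ji}$. Let $\partial C$ be the set of nodes $i$ such that an edge of $\delta(C)$ touches $V_i$. For nonleaf $C$, put $P_C=(\bigcup_c\partial c)\setminus\partial C$, where $c$ ranges over its children.

Each cluster produces a matrix $S_C$ indexed by $\partial C$, with one extra column for the gradient. At a leaf, this is the data owned there. At any other cluster, write the sum of the children's matrices as

$$\Phi_C=\sum_cS_c=\begin{bmatrix}A&X&u\\X^{\mathsf T}&Y&v\end{bmatrix},$$

with block rows $P_C$ and $\partial C$. Elimination and back substitution are

$$S_C=\begin{bmatrix}Y-X^{\mathsf T}A^{-1}X&\;v-X^{\mathsf T}A^{-1}u\end{bmatrix},\qquad d_{P_C}=-A^{-1}(u+Xd_{\partial C}).\tag{4}$$

The inverse is approximated by repeated squaring:

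$$A^{-1}\approx\prod_{s=0}^{q-1}\left(I+(I-A)^{2^s}\right).\tag{5}$$

This sums $2^q$ terms of a Neumann series with $O(q)$ matrix products.

**Algorithm 1** Distributed computation of the Newton step.

1. From $G$ alone, fix $G'$, the clusters, the teams and the leader.
2. At each leaf, form $S_C$ from the data it owns.
3. Proceed upward one level at a time. At each nonleaf cluster, form $\Phi_C$, evaluate (5), compute $S_C$ by (4), and pass it to the parent.
4. Proceed downward one level at a time. At each nonleaf cluster, compute $d_{P_C}$ by (4), and pass $d_{\partial c}$ to each child $c$.
5. Node $i$ outputs the value of $d_i$ received by a leaf in $V_i$.

## III. Round Complexity Analysis

### A. The Upper Bound

The first lemma shows that conditioning affects only the word length and the number of matrix products.

*Lemma 2:* With $q=\tilde O(1)$ and words of $\tilde O(1)$ bits, Algorithm 1 is $\epsilon$-accurate.

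The second shows that all teams can exchange data at once, with a delay that is only additive.

*Lemma 3:* Consider a fixed pattern of transfers among the near edges of each $K_C$. Suppose that each such edge sends and receives at most $\lambda$ words for each $C$. Then all transfers can be completed in $\tilde O(\lambda+m^{2/3})$ rounds.

*Theorem 1:* Under Assumptions 1 and 2 and for fixed $p$, an $\epsilon$-accurate Newton step can be computed deterministically in

$$\tilde O\left(D+m^{2/3}+w^{4/3}\right)\tag{6}$$

rounds. This is $\tilde O(D+n^{2/3})$ for networks excluding a fixed minor. On planar networks, $\tilde O(\min\{D^2,D+n^{2/3}\})$ rounds suffice.

*Remark 1:* The exponent comes from a balance. If paths of length $T$ are allowed, about $m/T$ edges are far, and their dense matrices send about $(m/T)^2$ words to the leader. The two costs agree at $T=m^{2/3}$. We show next that this squaring cannot be avoided.

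### B. The Lower Bound for Two Agents

Throughout this subsection, $N\ge400$ is odd and $j=\lfloor N/200\rfloor$. Every matrix in $SO(N)$ then has a fixed unit vector. Alice holds $U$, Bob holds $V$, and they seek a fixed vector of $VU$.

We first show that no large set of rotations can bias the minors of order $j$.

*Lemma 4:* Let $U$ be uniform on $SO(N)$, and let $\mathcal A\subseteq SO(N)$ have probability $\alpha$. Then

$$\left\|\mathbb E\left[\mathbf 1_{\mathcal A}(U)\,\Lambda^jU\right]\right\|_F\le2^{1/(2j)}\,2^{-j}\,\alpha^{1-1/(2j)}.\tag{7}$$

The proof adapts the induction behind Bonami's inequality to exterior powers. Deriving a bias bound from high moments is the usual route to level inequalities [20], and related ideas give communication bounds on the sphere in [21].

*Theorem 2:* Let $U,V$ be independent and uniform on $SO(N)$. Suppose that a protocol exchanges at most $b$ bits, and that its transcript and public coins determine a unit vector $z$ with

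$$\Pr\left(\|VUz-z\|\le N^{-3/2}\right)\ge1-N^{-2}.\tag{8}$$

Then $b\ge4j(j-1)=\Omega(N^2)$.

*Remark 2:* A proposed $z$ can be checked with $O(N\log N)$ bits. Large sets of inputs of product form therefore share a correct answer, and bounding their size cannot prove Theorem 2. We use instead the fact that the transcripts partition all inputs. The statistic $e_j((I-zz^{\mathsf T})VU)$ has mean close to zero on every large product set. If $z$ is correct, its overall mean is close to $(-1)^j$.

To pass to optimization, let $\ell\ge2$ and let $Q_0,\dots,Q_{\ell-1}$ be orthogonal with $Q_{\ell-1}\cdots Q_0=VU$. Let $x$ consist of blocks $z_t\in\mathbb R^N$, $t\in\mathbb Z_\ell$, and possibly further coordinates. Define

$$F(x)=\frac1{10}\sum_{t\in\mathbb Z_\ell}\|z_{t+1}-Q_tz_t\|^2+\frac\mu{10}\|x\|^2-(z_0)_1,\qquad\mu=\ell^{-2}N^{-10}.\tag{9}$$

At $x=0$, Assumption 1 holds with $\kappa=5/\mu$.

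*Lemma 5:* Suppose that for all $U,V\in SO(N)$, a $b$-bit protocol gives Alice, with probability at least $2/3$, the block $\hat z_0$ of a $1/2$-accurate step for (9) at $x=0$. Then $b=\Omega(N^2/\log N)$. For a deterministic protocol, $b=\Omega(N^2)$.

*Corollary 1:* Let two agents hold strongly convex quadratics $f_1,f_2$ on $\mathbb R^p$, each with condition number $O(p^{10})$. One of them must find a point whose optimality gap for $f_1+f_2$ is at most one quarter of that at the origin. In the worst case, this takes $\Omega(p^2)$ bits deterministically, and $\Omega(p^2/\log p)$ bits with success probability $2/3$.

Sending one rounded quadratic takes $O(p^2\log p)$ bits on these instances. After rescaling to Lipschitz functions on a cube, they require only inverse-polynomial absolute accuracy. Thus the quadratic dependence on the dimension in the upper bound of [8] is necessary at that accuracy.

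### C. The Lower Bound for Networks

The cost (9) can be laid out on a cylinder, with two coordinates at each node and one residual on each link.

*Theorem 3:* For every sufficiently large odd $N$, there is a planar network with $n=\Theta(N^3)$ nodes, maximum degree at most $5$ and diameter $O(N)$ with the following property. Under Assumptions 1 and 2, with $p=2$ and $\kappa=n^5$, every randomized algorithm for a $1/2$-accurate Newton step needs

$$\Omega\left(\frac{N^2}{B\log^2N}\right)=\Omega\left(\frac{n^{2/3}}{B\log^2n}\right)\tag{10}$$

rounds. This holds even when all node and link costs are strongly convex quadratics. Without planarity, (10) holds on a network of bounded degree and diameter $O(\log n)$.

Because the costs are quadratic, (10) applies to every method that reduces the optimality gap of (1) by a factor of four, whether or not it forms Newton steps. Combining the bounds gives the main result.

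*Theorem 4:* Fix $p\ge2$, and let $\kappa=n^5$, $\epsilon=1/2$, $B=\lceil\log_2n\rceil$ and $2\le D\le n$. Under Assumptions 1 and 2, the optimal number of rounds, in the worst case over planar networks with at most $n$ nodes and diameter at most $D$, is

$$\tilde\Theta\left(\min\{D^2,\;D+n^{2/3}\}\right),$$

for both deterministic and randomized algorithms.

## IV. Communication and Computational Complexity

### A. Communication Complexity

Chebyshev iteration computes the step in $\tilde O(\sqrt\kappa)$ rounds, and collecting the system at one node takes $\tilde O(m)$ rounds. On planar networks, Theorem 1 combines polylogarithmic dependence on $\kappa$ with sublinear dependence on $n$, apart from the diameter term. Theorem 3 shows that two coordinates per node already make the problem polynomially harder than the Laplacian case.

Our bounds do not match in every regime. For networks of large treewidth, such as expanders, (6) does not improve on collecting the data. We have not optimized the exponent in $\kappa=n^5$, and we do not determine the tradeoff for smaller $\kappa$. For nonquadratic costs, Theorem 1 bounds the cost of each Newton step and says nothing about the number of steps.

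### B. Computational Complexity

During a solve, Algorithm 1 uses only fixed-point matrix arithmetic. Its clusters and routing schedules are independent of the costs, so they can be reused at every Newton iteration. The cost of preparing them is not counted. The lower bounds allow the same preparation and unlimited local computation.

## V. Conclusion

For known planar topologies, fixed dimension at least two, and condition number $n^5$, we have determined the worst-case round complexity of the Newton step up to polylogarithmic factors. The upper bound distributes dense elimination over the well-connected parts of the network. The lower bound shows that two distant parts sharing $N$ variables may have to exchange nearly $N^2$ bits, even for a step of constant accuracy.

## Appendix: Proofs

### A. Proof of Lemma 1

For each $C$, first place the demands of $e\in K_C$ at an endpoint of $e$ in $C$. A cluster $C'$ separates these demands only if it lies inside a child $c$ of $C$. An edge of $K_C$ with an endpoint in $C'$ leaves $c$, so it belongs to $\delta(C')$. Hence $C$ places at most $2|\delta(C')|$ units across $C'$.

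Summing over the $O(\log n)$ ancestors of $C'$ and applying Fact 2 gives congestion $O(\log^4n)$. Moving the demands to the fixed hosts adds $O(\log n)$.

By the treewidth bound, there is a set of at most $w+2$ vertices whose removal leaves components that each host at most half of $K_C$. At least $k_C/2$ units of the flow for $C$ meet this set. At most $3$ units have the same host at both ends, and the rest use one of its at most $3(w+2)$ incident edges. Thus $k_C/2-3\le3(w+2)\Gamma$. ∎

### B. Proof of Lemma 2

Let $I(C)$ be the set of nodes $i\notin\partial C$ with $V_i\subseteq C$. Since $V_i$ is connected, if it meets $C$ then $i\in I(C)\cup\partial C$. If $i\in I(C)$, every edge touching $V_i$ lies inside $C$. These observations give three properties:

- The data owned in $C$ are indexed by $I(C)\cup\partial C$.
- All data in the rows and columns of $I(C)$ are owned in $C$.
- $I(C)$ is the disjoint union of $P_C$ and the children's sets $I(c)$. At the root it contains every node.

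By induction, in exact arithmetic $S_C$ results from eliminating $I(C)$ from the data owned in $C$. Thus (4) is block Gaussian elimination for $Hd=-h$. Each pivot $A$ is a Schur complement of the principal submatrix $H_{I(C),I(C)}$, so $\kappa^{-1}I\preceq A\preceq I$.

All exact intermediate quantities have norm $(n\kappa)^{O(1)}$. While each pivot is perturbed by at most $1/(2\kappa)$, one level of (4) therefore amplifies errors by at most $(n\kappa)^{O(1)}$. There are $O(\log n)$ levels. It suffices to round the inputs and evaluate each level within $\eta=\epsilon(n\kappa)^{-c\log n}$, for a large constant $c$. The final Euclidean error is then at most $\epsilon/2$, which implies (2) because $H\preceq I$ and $\|d\|_H\ge\|h\|\ge1/2$.

A perturbed pivot satisfies $\|I-A\|\le1-1/(2\kappa)$. The error in (5) is then at most $2\kappa\exp(-2^q/(2\kappa))$, so $q=O(\log(\kappa\log(1/\eta)))$ suffices. Each of the $O(q)$ products amplifies rounding errors by at most $(n\kappa)^{O(1)}$. Words of $O(\log(1/\eta)+q\log(n\kappa))$ bits are therefore enough. ∎

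### C. Proof of Lemma 3

For a near edge $e\in K_C$, let $s_e(f)\le1/k_C$ be the amount that it sends to $f\in K_C$ along paths that are not long. Then $\sum_fs_e(f)\ge2/3$. For two near edges $e,e'\in K_C$, it follows that

$$\sum_f\min\{s_e(f),s_{e'}(f)\}\ge1/3.$$

Joining their flows at $f$ gives a distribution of routes from $e$ to $e'$ of length at most $2m^{2/3}$. Its expected load is at most three times the combined load of their two flows for $C$.

Choose a route independently for each word. The expected load on any edge is at most $6\lambda\Gamma$. By Chernoff's bound, some choice has congestion $O(\lambda\Gamma+\log n)$.

Shorten the routes to simple paths. Packets on fixed simple paths can be scheduled in a number of steps linear in the congestion plus the maximum length [22]. The pattern does not depend on the input values, so the routes and the schedule can be fixed beforehand. ∎

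### D. Proof of Theorem 1

*Team traffic.* Fix a team and write $k=k_C$. It has at least $k/2$ members, and its matrices have $O(k)$ rows and columns. Store each matrix evenly among the members.

The children supply $O(\sum_c|\delta(c)|^2)=O(k^2)$ entries, and each near edge holds $O(k)$ of them. Each entry of $\Phi_C$ is a sum of at most $2k$ contributions. Assigning these sums greedily gives each member $O(k)$ contributions. Redistributing the sums and passing results upward or downward also costs $O(k)$ words per member.

For a matrix product, use the standard three-dimensional layout [23]. Split both factors into an $s\times s$ array of blocks, where $s=\Theta(k^{1/3})$ and $s^3$ is at most the team size. Assign each of the $s^3$ block products to a different member. Distributing the blocks and summing the results costs each member $O(ks+k^2/s^2)=O(k^{4/3})$ words.

There are $\tilde O(1)$ stages. By Lemmas 1 and 3, all team traffic takes $\tilde O(w^{4/3}+m^{2/3})$ rounds.

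*Leader traffic.* A cluster assigned to the leader causes $O(k_C^2)$ words of traffic. A transfer through the leader causes $O(|\delta(c)|^2)$ words. In either case, more than half of the edge set concerned is far. By (3), the sizes of all these sets sum to $\tilde O(m^{1/3})$, so their squares sum to $\tilde O(m^{2/3})$. Pipelining on a breadth-first tree of $G$ takes $\tilde O(D+m^{2/3})$ rounds.

This proves (6). Networks excluding a fixed minor have $m=O(n)$, and they have $w=O(\sqrt n)$ by [24].

*The planar $D^2$ bound.* We use the decomposition of Li and Parter [25], in the form stated in [26]. A planar network has a rooted tree of subgraphs, called bags, with these properties:

- The height is $O(\log n)$, the root is $G$, and each nonleaf bag is the union of its children.
- Each bag has diameter $O(D\log n)$, and each leaf has $O(D\log n)$ nodes.
- In each bag, $O(D\log n)$ nodes belong to more than one child.
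- Each link lies in at most two bags of a given depth.

Give each input block to one leaf containing its node or link. For a bag $C$, let $\partial C$ consist of its nodes that belong to more than one child of some strict ancestor. Let $I(C)$ be its other nodes, and put $P_C=I(C)\setminus\bigcup_cI(c)$. The three properties in Appendix B hold, with elimination now also performed at the leaves. The proof of Lemma 2 therefore applies.

Each $\Phi_C$ has $\tilde O(D^2)$ entries. Sum it at one node by pipelining on a breadth-first tree of the bag, and eliminate there. Broadcast on the same tree for back substitution. All bags at one depth finish in $\tilde O(D^2)$ rounds. ∎

### E. Proof of Lemma 4

*Step 1: One Gaussian vector.* Let $g$ be standard Gaussian, $a$ a vector, and $M$ a linear map. We claim that

$$\big\|\,\|a+Mg\|^2\big\|_{L^j}\le\|a\|^2+\sigma,\qquad\sigma:=\|M\|_F^2+2(j-1)\|M\|^2.\tag{11}$$

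Put $y_t=a+\sqrt t\,Mg$ and $\phi(t)=\mathbb E\|y_t\|^{2j}$. Gaussian integration by parts and Hölder's inequality give

$$\phi'(t)=\mathbb E\left[j\|M\|_F^2\|y_t\|^{2j-2}+2j(j-1)\|y_t\|^{2j-4}\|M^{\mathsf T}y_t\|^2\right]\le j\sigma\,\phi(t)^{1-1/j}.$$

Integrating $(\phi^{1/j})'\le\sigma$ over $[0,1]$ proves (11).

*Step 2: Gaussian minors.* Let $Z$ be an $N\times N$ standard Gaussian matrix with columns $g_1,\dots,g_N$. We claim that for every matrix $T$ of the size of $\Lambda^jZ$,

$$\|\langle T,\Lambda^jZ\rangle\|_{L^{2j}}\le(3j)^{j/2}\|T\|_F.\tag{12}$$

Let $\iota_v$ be the adjoint of exterior multiplication by $v$. For $\omega\in\Lambda^r\mathbb R^N$, the map $v\mapsto\iota_v\omega$ has squared Frobenius norm $r\|\omega\|^2$ and spectral norm at most $\|\omega\|$. Both facts follow by expanding $\omega$ in wedges of an orthonormal basis; for the second, choose a basis containing $v/\|v\|$. For $r\le j$, this map therefore has $\sigma\le3j\|\omega\|^2$ in (11).

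For $R\subseteq\{1,\dots,N\}$, let $\omega_{0,R}$ be column $R$ of $T$ if $|R|=j$, and zero otherwise. Define recursively

$$\omega_{i,R}=\omega_{i-1,R}+\iota_{g_i}\omega_{i-1,R\cup\{i\}}\in\Lambda^{|R|}\mathbb R^N,\qquad R\subseteq\{i+1,\dots,N\}.$$

These vanish when $|R|>j$, and expanding the recursion gives $\omega_{N,\emptyset}=\langle T,\Lambda^jZ\rangle$. Set

$$\Psi_i=\sum_R(3j)^{|R|}\|\omega_{i,R}\|^2.$$

Conditionally on $g_1,\dots,g_{i-1}$, Minkowski's inequality and (11) bound the $L^j$ norm of $\Psi_i$ by

$$\sum_{R\subseteq\{i+1,\dots,N\}}(3j)^{|R|}\left(\|\omega_{i-1,R}\|^2+3j\|\omega_{i-1,R\cup\{i\}}\|^2\right)=\Psi_{i-1}.$$

Hence $\mathbb E\Psi_N^j\le\Psi_0^j$, which is (12).

*Step 3: Rotations.* Write the polar decomposition as $Z=OS$. Then $O$ is uniform on $O(N)$ and independent of $S=(Z^{\mathsf T}Z)^{1/2}$. The law of $S$ is invariant under conjugation by signed permutations. Therefore $\mathbb E\Lambda^jS=\gamma I$, where $\gamma$ is the expected leading principal minor of $S$ of order $j$.

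Since $S\succeq Z^{\mathsf T}Z/\|Z\|$, this minor is at least $\|Z\|^{-j}$ times the corresponding minor of $Z^{\mathsf T}Z$. The latter is a product of chi-squared variables with $N,\dots,N-j+1$ degrees of freedom. We have $\mathbb E[1/\chi_r^2]=1/(r-2)$, and $\mathbb E\|Z\|\le2\sqrt N$ by [27]. Jensen's inequality yields

$$\log\gamma\ge j\log(N/2)-j\log(2\sqrt N),\qquad\text{so}\qquad\gamma\ge(\sqrt N/4)^j.$$

Now $\mathbb E[\Lambda^jZ\mid O]=\gamma\Lambda^jO$. Conditional Jensen and (12) give

$$\|\langle T,\Lambda^jO\rangle\|_{L^{2j}}\le(48j/N)^{j/2}\|T\|_F\le2^{-j}\|T\|_F.$$

Conditioning on $\det O=1$ multiplies this bound by at most $2^{1/(2j)}$. Apply Hölder's inequality to $\mathbb E[\mathbf 1_{\mathcal A}\langle T,\Lambda^jU\rangle]$ and maximize over $\|T\|_F=1$ to obtain (7). ∎

### F. Proof of Theorem 2

By averaging, fix the coins so that (8) still holds. The product $W=VU$ is uniform on $SO(N)$. Define

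$$X=e_j\big((I-zz^{\mathsf T})W\big).$$

*A lower bound on $|\mathbb EX|$.* For $1\le a\le j$, the coefficient $e_a(W)$ is the sum of the $\binom Na$ principal minors of order $a$. Negating two rows preserves the law of $W$. Since $2j<N$, this shows that these minors are centered and pairwise uncorrelated. Each has second moment $\binom Na^{-1}$, because a row of $\Lambda^aW$ has unit norm and its entries have the same law up to sign. We obtain the classical identities

$$e_0(W)=1,\qquad\mathbb Ee_a(W)=0,\qquad\mathbb Ee_a(W)^2=1\quad(1\le a\le j).\tag{13}$$

For small $t$, the matrix determinant lemma gives

$$\det\big(I+t(I-zz^{\mathsf T})W\big)=\det(I+tW)\;z^{\mathsf T}(I+tW)^{-1}z.$$

Comparing coefficients,

$$X=\sum_{i=0}^j(-1)^ie_{j-i}(W)\,z^{\mathsf T}W^iz.$$

Let $Y=\sum_{i=0}^j(-1)^ie_{j-i}(W)$. By (13), $\mathbb EY=(-1)^j$. For $i\le j$,

$$0\le1-z^{\mathsf T}W^iz=\tfrac12\|W^iz-z\|^2\le\zeta:=\min\left\{2,\ \tfrac12j^2\|Wz-z\|^2\right\}.$$

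By (8), $\|\zeta\|_{L^2}\le\frac12j^2N^{-3}+2/N\le3/N$. Cauchy–Schwarz and (13) give $\mathbb E|X-Y|\le3j/N<1/2$. Hence

$$|\mathbb EX|\ge1/2.\tag{14}$$

*An upper bound on $|\mathbb EX|$.* The transcripts partition the inputs into at most $2^b$ product sets $\mathcal A_\tau\times\mathcal B_\tau$. On each of them, $z$ is a constant $z_\tau$. Let $\pi_\tau$ be its probability. By independence and the multiplicativity of $\Lambda^j$, its contribution to $\mathbb EX$ is

$$\operatorname{tr}\Big(\Lambda^j(I-z_\tau z_\tau^{\mathsf T})\;\mathbb E[\mathbf 1_{\mathcal B_\tau}\Lambda^jV]\;\mathbb E[\mathbf 1_{\mathcal A_\tau}\Lambda^jU]\Big).$$

The first factor is an orthogonal projection. By Cauchy–Schwarz and Lemma 4, the contribution has absolute value at most $2^{1/j}4^{-j}\pi_\tau^{1-1/(2j)}$. Since $\sum_\tau\pi_\tau=1$, concavity gives

$$|\mathbb EX|\le2\cdot4^{-j}\,2^{b/(2j)}.$$

Together with (14), this yields $b\ge4j(j-1)$. ∎

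### G. Proofs of Lemma 5 and Corollary 1

Write $H=(L+\mu I)/5$, where $x^{\mathsf T}Lx=\sum_t\|z_{t+1}-Q_tz_t\|^2$ and $0\preceq L\preceq4I$. Put $\Delta=\|d\|_H^2$. A $1/2$-accurate step satisfies $\|\hat d\|_H^2\le9\Delta/4$ and $-h^{\mathsf T}\hat d\ge\Delta/2>0$. If $\xi$ is a unit null vector of $L$, then $\Delta\ge5(h^{\mathsf T}\xi)^2/\mu$. Consequently,

$$\hat d^{\mathsf T}L\hat d\le5\|\hat d\|_H^2\le\frac{45(h^{\mathsf T}\hat d)^2}{\Delta}\le9\mu\,\frac{(h^{\mathsf T}\hat d)^2}{(h^{\mathsf T}\xi)^2}.\tag{15}$$

Take $U,V$ independent and uniform, and let $a$ be a fixed unit vector of $VU$ with a random sign. By conjugation invariance, $a$ is uniform on the sphere. Thus $|a_1|\ge N^{-3}$ except with probability at most $N^{-5/2}$.

On that event, apply (15) with $\xi=\ell^{-1/2}(a,Q_0a,Q_1Q_0a,\dots)$. Here $|h^{\mathsf T}\xi|=|a_1|/\sqrt\ell$ and $0<|h^{\mathsf T}\hat d|\le\|\hat z_0\|$. Telescoping around the cycle gives

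$$\|VU\hat z_0-\hat z_0\|\le\sqrt{\ell\,\hat d^{\mathsf T}L\hat d}\le\frac{3\ell\sqrt\mu}{|a_1|}\|\hat z_0\|\le3N^{-2}\|\hat z_0\|.$$

Fix an $N^{-2}$-net of the unit sphere whose points have names of $O(N\log N)$ bits. Alice sends the net point $z$ nearest to $\hat z_0/\|\hat z_0\|$, or any net point if $\hat z_0=0$. She also sends the net point $y$ nearest to $Uz$. Bob announces whether $\|Vy-z\|\le6N^{-2}$.

On the event above, a successful run passes this test. Any $z$ that passes satisfies $\|VUz-z\|\le7N^{-2}\le N^{-3/2}$.

Repeat $O(\log N)$ times with fresh coins, and output the first vector that passes, if there is one. The failure probability is at most $N^{-5/2}+N^{-3}\le N^{-2}$. Theorem 2 now gives $(b+N\log N)\log N=\Omega(N^2)$. A deterministic protocol needs no repetition. This proves Lemma 5.

For Corollary 1, let $N$ be the largest odd integer with $2N\le p$, and take $\ell=2$, $Q_0=U$ and $Q_1=V$. Give each agent the residual containing its matrix and half of the remaining terms of (9). If Bob is the agent who outputs, exchange the roles in the test: he sends $z$ and a net point near $V^{\mathsf T}z$, which Alice compares with $Uz$. ∎

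### H. Proof of Theorem 3

*The network.* Let $K$ be the least power of two with $K\ge N^2$, and put $\ell=4K$. For each $t\in\mathbb Z_\ell$, create a column of $(N+1)/2$ nodes that hold $z_t$. The coordinates are grouped as

$$\{1,2\},\{3,4\},\dots,\{N\}\quad\text{for even }t,\qquad\{1\},\{2,3\},\dots,\{N-1,N\}\quad\text{for odd }t.$$

For each coordinate, link its holders in columns $t$ and $t+1$. The links between two consecutive columns form a zigzag path, so this mesh embeds in a cylinder.

The holders of coordinate $1$ form the rim of one end. Cap that end with a complete binary tree whose leaves are these holders, in the order $0,\dots,\ell-1$. The result is planar. It has maximum degree at most $5$, $\Theta(N^3)$ nodes and diameter $O(N)$. Pad every node's variable to dimension two.

*The costs.* By Givens elimination, every element of $SO(N)$ is a product of at most $N(N-1)/2$ rotations in planes of adjacent coordinates. Any such plane is held by a single node in one of any two consecutive columns. We can therefore choose each $Q_t$ to be block diagonal for the grouping in column $t$, with

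$$Q_{K-1}\cdots Q_0=U,\qquad Q_{3K-1}\cdots Q_{2K}=V,$$

and all other $Q_t=I$. Each coordinate of $z_{t+1}-Q_tz_t$ then involves only the two ends of one link, so (9) has the form (1).

Assign a small fixed share of each node's term $\frac\mu{10}\|x_i\|^2$ to each incident link. This makes all node and link costs strongly convex. The condition number is at most $5\ell^2N^{10}=O(N^{14})$, which is below $n^5$ for large $N$. Only mesh nodes in columns $[0,K]$ have data depending on $U$, and only those in columns $[2K,3K]$ have data depending on $V$.

*The simulation.* Suppose that an algorithm uses $R<K/2$ rounds, since otherwise (10) holds. Assign each tree node to the column of its leftmost leaf. Let $\mathcal A_r$ be the set of nodes whose column is at cyclic distance more than $r$ from $[2K,3K]$. Define $\mathcal B_r$ in the same way from $[0,K]$. For $r\le R$, these two sets cover the network.

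After round $r$, Alice will know the states of $\mathcal A_r$, and Bob those of $\mathcal B_r$. This holds at $r=0$. A message entering $\mathcal A_{r+1}$ from outside $\mathcal A_r$ skips a column, so it travels on a tree link. Its sender is in $\mathcal B_r$, and Bob can forward it to Alice.

At each height of the tree, the links joining different columns span disjoint intervals of columns. At most $2\log_2\ell$ tree links therefore cross the two ends of the arc occupied by $\mathcal A_{r+1}$. The same reasoning applies to Bob, so each round costs at most $4B\log_2\ell$ bits.

Column $0$ lies in $\mathcal A_R$, so Alice obtains $\hat z_0$. Lemma 5 gives $RB\log\ell=\Omega(N^2/\log N)$, which is (10).

For the last assertion, also connect the nodes of each column by a balanced binary tree. The degree stays bounded and the diameter becomes $O(\log n)$. These links stay within columns, so the simulation is unchanged. ∎

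### I. Proof of Theorem 4

The upper bound is Theorem 1. For the lower bound, pad the variables to dimension $p$, and apply Theorem 3 with $N$ a sufficiently small constant multiple of $\min\{D,n^{1/3}\}$. This gives $\min\{D^2,n^{2/3}\}$ up to logarithmic factors, unless that quantity is bounded by a constant. It remains to prove a bound of $\Omega(D)$.

Take a path with $D$ nodes. Let $L$ be its Laplacian acting on the first coordinates, and set $H=(L+\mu I)/5$ with $\mu=1/(10D^2)$. Let $h$ be plus or minus the unit vector for the first coordinate of node $1$. Write $y_i$ for the first coordinate of $\hat d_i$. Applying (15) to the constant null vector gives

$$(y_D-y_1)^2\le D\,\hat d^{\mathsf T}L\hat d\le9\mu D^2y_1^2<y_1^2.$$

Thus $y_D$ has the sign of $y_1$, which is opposite to the sign chosen for $h$. With fewer than $D-1$ rounds, the output of node $D$ has the same distribution for both choices. It cannot be correct with probability $2/3$ for both.

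Finally, $\min\{D^2,D+n^{2/3}\}\le D+\min\{D^2,n^{2/3}\}$, so the larger of the two lower bounds proves the theorem. ∎
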